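# Sharp identifiability thresholds for linear cyclic models with latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many randomized experiments are needed to identify a linear causal model that has both feedback loops and unmeasured confounders. Without faithfulness the answer is about log₂N for N variables. Hyttinen et al (2010) found in simulations that faithfulness can save experiments, but how much it can save has remained unknown. We determine this exactly for random graphs of any constant density, when faithfulness is applied to all polynomial constraints on the covariances. We (i) show that each design in a broad class has a sharp density threshold for identifying the graph and all its coefficients, (ii) give the optimal number of experiments in closed form, and (iii) give the asymptotically optimal number when the experiments must be small. The number in (ii) does not depend on N and cannot be reduced by adaptive selection. Given passive observations, two experiments suffice whenever the edge density is below two thirds.

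## 1 Introduction

Experiments are the most reliable way to separate causal influence from confounding and feedback, and they are usually the most expensive part of a study. It is therefore important to know how few of them will do. Worst-case answers are available, but they take no account of the information carried by the edges that are absent from a system.

We work with linear structural equation models over variables $V=\{1,\dots,N\}$,

$$x=Bx+e,$$

where $B$ has zero diagonal and $e$ has a positive definite covariance matrix $\Omega$. We write $A=I-B$ and $\theta=(A,\Omega)$. The graph of the model has an edge $i\to j$ if $B_{ji}\ne0$, and an edge $i\leftrightarrow j$ if $\Omega_{ij}\neq0$. A pair of variables may carry all three edges.

An experiment $(J,U)$ partitions $V$. The variables in $J$ are independently randomized with unit variance, and the others obey

$$A_{UU}x_U+A_{UJ}x_J=e_U. \tag{1}$$

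As usual, every principal submatrix of $B$ is assumed to have spectral radius below one. We also assume that the product of the coefficients around each directed cycle has absolute value below one, as it does when all coefficients lie in $(-1,1)$. A *design* consists of $M$ experiments and a passive observational dataset, which is not counted in $M$. Its *data* $\varphi(\theta)$ are the $M+1$ population covariance matrices.

With no further assumptions, the data determine the model if and only if the *pair condition* holds: for each ordered pair of variables, some experiment randomizes the first and observes the second (Eberhardt et al., 2010; Hyttinen et al., 2010, 2012). This requires $\binom{M}{\lfloor M/2\rfloor}\ge N$ (Hyttinen et al., 2013), and every variable must be randomized at some point. Hyttinen et al (2010) added inference rules based on faithfulness and plotted the number of experiments needed against the density of a random graph. They found substantial savings, and noted that their rules do not extract everything that faithfulness implies.

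This leaves three questions. First, if faithfulness is used in full, up to what density does a given design identify the model? Second, how many experiments does the best design use? Third, what changes if each experiment can randomize only a few variables?

We answer these questions for the random graph $G(N,p,q)$, in which each directed edge appears with probability $p$ and each bidirected edge with probability $q$, all independently. Throughout, $p,q\in(0,1)$ are fixed, and *with high probability* (w.h.p.) refers to $N\to\infty$. For $p=q$, the answer to the second question begins as follows.

| Experiments | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Critical density | $1/3$ | $2\sqrt3-3$ | $2/3$ | $7/9$ | $8/9$ |

Section 2 reduces identification to a linear problem. Sections 3–5 take the three questions in turn, and Section 6 concludes and discusses related work. The longer proofs are in the appendices.

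## 2 Underdetermination and faithfulness

Let $D_j$ be the set of variables $k$ such that every experiment that randomizes $k$ also randomizes $j$. Thus $D_j$ consists of $j$ and those $k$ for which the pair condition fails at $(k,j)$. This relation is transitive, so

$$\mathcal Q=\{Y: Y_{jk}=0\text{ unless }k\in D_j\}$$

is a matrix algebra. The following restates the completeness result of Hyttinen et al (2010).

**Lemma 1.** *Two models have the same data if and only if $A'=QA$ and $\Omega'=Q\Omega Q^T$ for an invertible $Q\in\mathcal Q$.*

*Proof.* Put $Q=A'A^{-1}$. The passive covariances agree exactly when $\Omega'=Q\Omega Q^T$. In an experiment, $\operatorname{cov}(x_U,x_J)=-A_{UU}^{-1}A_{UJ}$ determines, and is determined by, the span of the rows of $A$ indexed by $U$. These covariances therefore agree exactly when $Q_{UJ}=0$. In that case (1) is merely multiplied by $Q_{UU}$, so the whole covariance matrix agrees. ∎

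Ordinary faithfulness says that a partial correlation vanishes only if the graph forces it to. We apply the same principle to all polynomial constraints. A model $\theta$ is *algebraically faithful* if every polynomial with rational coefficients that vanishes at $\varphi(\theta)$ vanishes at the data of all models with the same graph.

Call parameters *generic* if their free entries are algebraically independent over $\mathbb Q$. Almost all parameters are generic, and generic models are algebraically faithful. We shall often use the fact that specializing generic parameters cannot increase the rank of a matrix.

A design *identifies* a graph $G$ if, for almost every model with graph $G$, no other algebraically faithful model has the same data. The competing model may have any graph.

The infinitesimal changes allowed by Lemma 1 that preserve $G$ are the solutions $Y\in\mathcal Q$ of

$$(YA)_{ji}=0\qquad\text{if } i\not\to j\ \ (\text{including } i=j), \tag{2}$$

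$$(Y\Omega+\Omega Y^T)_{jl}=0\qquad\text{if } j\ne l\text{ and } j\not\leftrightarrow l. \tag{3}$$

We call these the *row equations* $(j,i)$ and the *pair equations* $\{j,l\}$. They are a form of the classical rank condition for simultaneous equations (Rothenberg, 1971).

**Lemma 2.** *If (2)–(3) have a nonzero solution at generic parameters, the design does not identify $G$.*

*Proof.* On models with graph $G$, the differential of $\varphi$ annihilates $(YA,Y\Omega+\Omega Y^T)\neq0$. By the constant rank theorem, almost every model lies on a curve of models with the same graph and data. Algebraic faithfulness depends only on the graph and the data, so it holds along this curve. ∎

Having only the zero solution excludes nearby models with the same graph. A slightly stronger condition excludes all competitors. Call $G$ *rigid* for the design if, at generic parameters and for every variable $i_0$, the only solution remains $Y=0$ after the row equations $(j,i_0)$, $j\neq i_0$, are removed.

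**Lemma 3.** *W.h.p., $G(N,p,q)$ is identified by every design for which it is rigid. Almost every model with this graph then also has strictly fewer edges than any other model with the same data.*

*Proof.* See Appendix A. ∎

The positive results below therefore hold equally if one selects the sparsest model that fits the data.

## 3 The threshold of a design

A sequence of designs, chosen independently of the graph, is *regular* if the variables fall into a fixed number of *types* with the following two properties.

- Type $s$ has $(\alpha_s+o(1))N$ members, where $\alpha_s>0$.
- Uniformly over $j$ of type $s$, the set $D_j$ differs in $o(N)$ elements from a fixed union of types $D(s)$.

This covers any fixed number of experiments whose intervention patterns occur in fixed proportions. It also covers many small disjoint experiments. Replacing each $D_j$ by $D(s)$ gives a space $\mathcal Q^\circ$, and changes the dimension of any solution space by $o(N^2)$.

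Consider all potential row and pair equations, regardless of the graph. Divide the row equations $(j,i)$ into *classes* by the type of $j$, and the pair equations $\{j,l\}$ by the types of $j$ and $l$. Class $c$ has $(m_c+o(1))N^2$ equations, where $m_c$ is $\alpha_s$, $\alpha_s\alpha_t$ or $\alpha_s^2/2$. The random graph imposes an equation with probability $x_c=1-p$ in a row class and $x_c=1-q$ in a pair class.

For a set $F$ of classes, and generic $A$ and $\Omega$ *with no zero entries*, put

$$\nu(F)=\lim_{N\to\infty}N^{-2}\dim\{Y\in\mathcal Q^\circ:\text{all equations of the classes in }F\text{ hold}\}.$$

Appendix B shows that this limit exists. Define the *excess* of $F$ and the *deficiency* of the design by

$$\operatorname{ex}(F)=\nu(F)-\sum_{c\notin F}x_cm_c,\qquad \Delta(p,q)=\max_F\operatorname{ex}(F).$$

A positive excess means that too few equations remain even if we are given all those in $F$. Taking all classes shows that $\Delta\ge0$. Also, $\Delta$ is nondecreasing in $p$, and it vanishes at $p=0$ because the row equations together force $Y=0$. Let

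$$p^*(q)=\max\{p\in[0,1]:\Delta(p,q)=0\}.$$

The next theorem says that these finitely many counts are the only obstacles to identification.

**Theorem 1 (Threshold Theorem).** *For a regular sequence of designs, the following hold w.h.p. for $G=G(N,p,q)$.*

*(a) At generic parameters, the solutions of (2)–(3) form a space of dimension $(\Delta(p,q)+o(1))N^2$.*

*(b) If $p>p^*(q)$, the design does not identify $G$.*

*(c) If $p<p^*(q)$, then $G$ is rigid and the design identifies it.*

*Proof.* See Appendix C. ∎

The difficulty is that the same zeros determine both which equations are imposed and which of their coefficients vanish. The proof separates these roles by concentrating the parameters on small cliques, where a symmetry argument gives approximately the right rank. An elimination procedure then makes the rank exact.

Two observations help in computing $\Delta$.

1. Suppose the equations of a class are linearly independent on the solution space of $F$. Then adding that class to $F$ cannot increase the excess, since $x_c\le1$.
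2. The dimension of the solution space is a supermodular function of the set of equations. Hence the union of all maximizers of the excess is a maximizer, and it is invariant under every symmetry of the system.

## 4 The number of experiments

**Theorem 2 (Optimal Design Theorem).** *Define*

$$p_0=\frac{1-q}{2},\qquad p_1=1-\frac{(1+q)^2}{4},\qquad p_M=\frac{3-q}{2}-\binom{M}{\lfloor M/2\rfloor}^{-1}\quad(M\ge2).$$

*If $p<p_M$, an explicit design with $M$ experiments identifies $G(N,p,q)$ w.h.p. If $p>p_M$, then w.h.p. no design with $M$ experiments identifies it.*

The negative statement covers designs chosen with knowledge of the graph, and so it also covers adaptive procedures. For $M=1$, the optimal design randomizes a fraction $(1-q)/2$ of the variables. For $M\ge2$, it divides the variables into $W=\binom{M}{\lfloor M/2\rfloor}$ equal types, and randomizes each type in its own set of $\lfloor M/2\rfloor$ experiments.

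*Proof.* Write $a=1-p$ and $b=1-q$.

*Necessity.* By Lemma 2 it suffices to find more unknowns than equations. W.h.p., (2)–(3) consist of $(a+b/2+o(1))N^2$ equations. For $M=0$ there are $N^2$ unknowns.

For $M\ge2$ we use a theorem of Baumert et al (1980): independent, identically distributed subsets $S,S'$ of an $M$-element set satisfy $\Pr(S\subseteq S')\ge1/W$. Applied to the intervention patterns of two uniformly chosen variables, it gives $\dim\mathcal Q\ge N^2/W$. The inequality $p>p_M$ says that $1/W>a+b/2$.

For $M=1$, let $|J|=\alpha N$, and note that $p_1=b-b^2/4$. If $\alpha\le b/2$, there are $(1-\alpha+\alpha^2)N^2$ unknowns, and

$$1-\alpha+\alpha^2\ge1-b/2+b^2/4>a+b/2.$$

If $\alpha\ge b/2$, consider $Y$ supported on the rows in $J$. These $\alpha N^2$ unknowns occur in at most $(a\alpha+b(\alpha-\alpha^2/2)+o(1))N^2$ equations, uniformly in $J$ by property (P2) of Appendix A. The unknowns exceed the equations by at least $(\alpha(p-p_1)-o(1))N^2$.

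*Sufficiency.* By Theorem 1 it suffices to show that no excess is positive when $p\le p_M$. A row class in $F$ forces the corresponding rows of $Y$ to vanish, so we may assume that $F$ omits some row class.

Let $M=0$. The pair equations are independent, so only $F=\emptyset$ needs checking. Its excess is $p-p_0\le0$.

Let $M=1$, with $\alpha=b/2$ and $\gamma=1-\alpha>\alpha$. Here $\mathcal Q=\{Y:Y_{UJ}=0\}$, and $p\le p_1$ is equivalent to each of

$$1-\alpha\gamma\le a+b/2,\qquad 1\le a+b(1-\alpha/2). \tag{4}$$

- Suppose $F$ contains neither row class. All pair equations are independent, as one sees at $\Omega=I$. The first inequality in (4) then suffices.
- Suppose $F$ contains the row class of $U$. The pair equations inside $U$ vanish identically and the others are independent. The second inequality suffices.
- Suppose $F$ contains the row class of $J$. Only $Y_{UU}$ remains, and the pair equations inside $J$ vanish. Each of the other two pair classes is independent on its own.
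  - If $F$ contains at most one of them, the excess is at most $\gamma(\gamma-a-b/2)$. This is nonpositive because $\gamma\le1-\alpha\gamma$.
  - If $F$ contains both, then $Y_{UU}\Omega_{UU}$ is skew-symmetric off its diagonal and annihilates $\Omega_{UU}^{-1}\Omega_{UJ}$. Thus $\nu(F)=(\gamma-\alpha)^2/2$. By (4), $\gamma-\alpha\le1-2\alpha\gamma\le2a$, so $\nu(F)\le a\gamma$.

Let $M\ge2$. Now $Y$ is block diagonal with blocks $Y_1,\dots,Y_W$, and $1/W\le a+b/2$. By symmetry, four sets $F$ need checking.

| $F$ | $\nu(F)$ | $\sum_{c\notin F}x_cm_c$ |
|---|---|---|
| empty | $1/W$ | $a+b/2$ |
| pairs within types | $1/(2W)$ | at least $a+b/4$ |
| pairs across types | at most $1/W^2$ | $a+b/(2W)$ |
| all pairs | $0$ | $a$ |

In the third line, $Y_1\Omega_{1s}+\Omega_{1s}Y_s^T=0$ determines $Y_s$ from $Y_1$. In the fourth, add the $N$ diagonal equations and change bases so that each $\Omega_{ss}=I$. Then $Y_1$ is skew-symmetric and commutes with $\Omega_{12}\Omega_{12}^T$. That matrix has distinct eigenvalues, so $Y_1=0$ and hence $Y=0$. In every line the excess is nonpositive. ∎

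## 5 Experiments of limited size

If an experiment can randomize at most $K$ variables, the pair condition requires at least $N/K$ experiments. Under algebraic faithfulness, a constant fraction of the variables need never be randomized.

**Theorem 3.** *Let $1\le K=o(N)$ and*

$$\beta=\max\Big\{0,\ \ p-\frac{1-q}{2},\ \ 1-\sqrt{2(1-p)}\Big\}.$$

*W.h.p., the least number of experiments with $|J|\le K$ that identifies $G(N,p,q)$ is $(\beta+o(1))N/K$. Experiments on disjoint sets, fixed in advance, attain this.*

The second term comes from counting parameters. The third comes from changes of the model that leave $\Omega$ fixed, which no absence of confounding can rule out.

*Proof.* Keep $a$ and $b$ as above. Let $U$, of size $uN$, be the set of variables that are never randomized. Every $Y$ supported on the columns in $U$ belongs to $\mathcal Q$. Identification therefore requires $u\le a+b/2+o(1)$.

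Moreover, $Y_{VU}=\Omega_{VU}S$ solves all pair equations for every skew-symmetric $S$. Only row equations can exclude these solutions, so $u^2/2\le a+o(1)$ is also required. Together these give $MK\ge(1-u)N\ge(\beta-o(1))N$.

Conversely, fix $0<u<1-\beta$, and split $V\setminus U$ into $\lceil|V\setminus U|/K\rceil$ experiments. This design is regular, with two types and $D(s)=U$ for both.

The equations defining $\nu$ involve only $A_{UV}$ and $\Omega_{UV}$. Multiply both on the left by a generic invertible matrix, and absorb its inverse in $Y$. They become unrestricted generic matrices. Linear dependence among the equations is thus invariant under all permutations of the variables and, separately, of the columns of $A$.

Apply the second observation of Section 3 to sets of individual equations. It shows that we need only consider unions of two orbits: all row equations, and all pair equations. The only excesses that could be positive are $u-a-b/2$ and $u^2/2-a$. Both are negative, so $p<p^*(q)$ and Theorem 1 applies. ∎

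## 6 Conclusions

For a typical linear model with feedback and confounding, the number of experiments needed is set by the density of the graph and does not grow with the number of variables.

Earlier work on experiment design for cyclic graphs gives worst-case bounds, either through the pair condition or in nonparametric settings (Mokhtarian et al., 2023; Xu and Zhang, 2025). Sharifian et al (2025) exploit independent non-Gaussian disturbances, whereas we use only covariances. Pfister and Peters (2022) use sparsity to identify a single equation from few instruments.

For passive data and a known graph, Foygel et al (2012) give a sufficient condition for identifying the coefficients. Améndola et al (2020) show that graphs with at most one edge per pair have the expected dimension. For an unknown graph, Ghassami et al (2020), Khorasani et al (2026) and Asiaee et al (2026) obtain recovery up to an equivalence class, under assumptions akin to algebraic faithfulness. The theorems above say when that class is a single model, and how many experiments make it so.

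Our results concern population covariances, large $N$ and constant densities. They use more than conditional independence, so they do not supply a complete set of independence-based orientation rules. The bound on cycle products is used only to exclude cycle reversals; without it the same proofs give identification up to such reversals. An efficient procedure that reaches the thresholds, and its finite sample behavior, remain open.

## Appendix A: Proof of Lemma 3

By Chernoff and union bounds, $G(N,p,q)$ has the following properties w.h.p., with uniform error terms.

**(P1)** Fix at most five variables, and a consistent prescription of edges and non-edges between them and a further variable. The number of variables meeting the prescription is within $o(N)$ of its expectation.

**(P2)** Between any two sets of variables, the numbers of directed edges, of bidirected edges, and of pairs carrying all three edges are within $o(N^2)$ of their expectations.

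In particular, the directed part of $G$ is strongly connected.

Let $\mathcal L_G$ be the linear space of pairs $(A,\Omega)$, with $\Omega$ symmetric, supported on the edges of $G$ and the diagonals. Equation (1) extends $\varphi$ to a rational map on all pairs $(A,\Omega)$, invariant under the transformations of Lemma 1. Rescaling the structural equations changes neither $\varphi$ nor the rank of (2)–(3). We may therefore treat the diagonal of $A$ as free whenever convenient.

Let $G$ be rigid, let $\theta$ be generic, and let $\theta'$ be algebraically faithful with graph $G'$ and the same data. By Lemma 1, $A=PA'$ and $\Omega=P\Omega'P^T$ with $P\in\mathcal Q$.

**Step 1: the product $PA'$ has no cancellation.** Let $\mathcal V$ be the Zariski closure of $\varphi(\mathcal L_G)$. It is defined over $\mathbb Q$ and contains $\varphi(\theta')$, so faithfulness gives $\varphi(\mathcal L_{G'})\subseteq\mathcal V$. Since $\theta$ is generic, the tangent space of $\mathcal V$ at $\varphi(\theta)$ is $d\varphi_\theta(\mathcal L_G)$. Differentiating the argument of Lemma 1 gives

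$$\ker d\varphi_\theta=\{(YA,\ Y\Omega+\Omega Y^T):Y\in\mathcal Q\}.$$

For $(E,S)\in\mathcal L_{G'}$, the point $\theta+t(PE,PSP^T)$ has the same data as $\theta'+t(E,S)$, and these data lie in $\mathcal V$. Hence

$$(PE,PSP^T)\in\mathcal L_G+\ker d\varphi_\theta. \tag{5}$$

Suppose that $(C,0)$ lies in the right side of (5), where $C$ is zero outside one column $i_0$. Diagonal matrices $Y$ give elements of $\mathcal L_G$, so we can represent $(C,0)$ using a $Y$ for which $YA$ has zero diagonal. This $Y$ satisfies (2)–(3), except possibly the equations $(j,i_0)$ with $j\ne i_0$. Rigidity gives $Y=0$, and so

$$(C,0)\in\mathcal L_G. \tag{6}$$

Apply this with $S=0$ and with $E$ having a single nonzero entry. Let $S_j$ be the support of column $j$ of $P$, and let $R_j$ be the support of row $j$ of $A'$. We conclude that each rectangle $S_j\times R_j$ lies in the support of $A$.

**Step 2: one of the factors is trivial.** The matrix $A=PA'$ is a sum of $N$ rank-one terms supported on these rectangles. Let $r$ terms have $|S_j|=1$. Among the others, let $c$ have $|R_j|=1$. Put $t=N-r-c$. By invertibility, the first $r$ terms occupy distinct rows and the next $c$ occupy distinct columns.

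For each of the last $t$ terms, (P1) bounds both $|S_j|$ and $|R_j|$ by $(p^2+o(1))N$. By (P2) the smaller of the two is $o(N)$. So the term is described by at most $(p^2+o(1))N$ numbers.

Delete the $r$ rows and $c$ columns. The remaining submatrix is determined by the last $t$ terms, and its edge coefficients are algebraically independent. It therefore contains at most $(p^2+o(1))Nt$ edges.

Suppose $c\le r$. By (P1), the $c+t$ remaining rows contain $(p+o(1))N(c+t)$ edges in all. At most $pc(c+t)+o(N)(c+t)$ of these lie in the deleted columns. This follows from (P2), or from the trivial bound $c(c+t)$ when $c+t=o(N)$. Since $(c+t)(N-c)=cr+tN$, we obtain

$$cr+(1-p)tN\le o(N)(c+t).$$

Thus $t=o(N)$ and $r\ge N/3$, and the same inequality then forces $c=t=0$. If $r\le c$, exchanging rows and columns gives $r=t=0$.

**Step 3: the two cases.** Suppose $r=t=0$. Then $A'=I$ and $A=P\in\mathcal Q$. By strong connectivity and transitivity, $\mathcal Q$ contains all matrices. Also, $\Omega'$ is the passive covariance of a generic strongly connected model, so it has no zero entry. The right side of (5) then contains every $(0,S)$, and hence every $(C,0)$. This contradicts (6), since some directed edge is absent.

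So $c=t=0$, and each row $j$ of $A'$ is a multiple of row $\pi(j)$ of $A$, for a permutation $\pi$. The unit diagonals give $A'_{j,\pi(j)}=1/A_{\pi(j),j}$. A nontrivial cycle of $\pi$ would yield directed cycles in the two models with reciprocal products, as observed by Lacerda et al (2008). These cannot both have absolute value below one. Hence $\theta'=\theta$.

Finally, suppose $G$ has $n$ edges. Rigidity gives $\dim\mathcal V=N+n$, so $\varphi(\theta)$ has transcendence degree $N+n$. A model with these data and at most $n$ edges must be generic. It is then algebraically faithful, and so equals $\theta$. ∎

## Appendix B: Block systems

A *block* is a set of $w$ variables divided into types as in the design with $N=w$. Take two blocks with independent generic parameters $(A_1,\Omega_1)$ and $(A_2,\Omega_2)$, having no zero entries. The *block system* has $w\times w$ unknown matrices $Y_{12},Y_{21}\in\mathcal Q^\circ$. Its equations set to zero the entries of

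$$Y_{12}A_2,\qquad Y_{21}A_1,\qquad Y_{12}\Omega_2+\Omega_1Y_{21}^T .$$

These are exactly the row and pair equations between two blocks when $A$ and $\Omega$ are block diagonal. Class $c$ has $(2m_c+o(1))w^2$ of them. By the *nullity* of a system we mean the dimension of its solution space. Let $g_w(F)$ be the nullity of the classes in $F$, divided by $2w^2$.

**Lemma 4.** *The limit $\nu(F)$ exists, and $g_w(F)\to\nu(F)$.*

*Proof.* Let $f_N^+$ be the normalized nullity in the definition of $\nu(F)$. Define $f_N^-$ in the same way, with $Y\Omega-\Omega Y^T$ in the pair equations.

Cover all but a fraction $o_w(1)$ of the variables by disjoint blocks, and specialize $A$ and $\Omega$ to be block diagonal. For either sign, the equations between two blocks form a block system, after negating $Y_{21}$ if necessary. Thus

$$\mu:=\limsup_N\max(f_N^+,f_N^-)\le g_w(F)+o_w(1).$$

In the block system, give both blocks the same parameters, and substitute $Y_{12}=Y+Y'$ and $Y_{21}=Y-Y'$. Taking symmetric and skew-symmetric parts separates it into the $+$ system for $Y$ and the $-$ system for $Y'$. Thus

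$$g_w(F)\le\tfrac12(f_w^++f_w^-)+O(1/w).$$

The two inequalities force $f^+$, $f^-$ and $g$ to converge to $\mu$. ∎

The proof allows any sequence of type sizes with the given limiting proportions, so $\nu(F)$ does not depend on that sequence.

The next lemma adapts the argument by which Kudekar et al (2017) showed that symmetric codes achieve capacity on erasure channels. It uses the following form of the influence theorem of Bourgain et al (1992), given by Friedgut and Kalai (1996, Theorem 3.4). Let $f:[0,1]^n\to\{0,1\}$ have mean $h$. The influence of a coordinate is the probability that $f$ is not constant on a random line in that direction. If every influence is at most $\tau$, the influences sum to at least $c_0h(1-h)\log(1/\tau)$, where $c_0>0$ is an absolute constant.

**Lemma 5.** *Keep each equation of class $c$ in the block system independently with probability $x_c$. The expected nullity, divided by $2w^2$, is at most $\max_F\operatorname{ex}(F)+o_w(1)$.*

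*Proof.* Denote this quantity by $n(x)$, for any vector $x$ of class probabilities. Linear dependence among the equations is preserved by permuting the variables of a type within a block, by permuting the columns of $A_1$ or of $A_2$, and by exchanging the blocks. Each of these operations only renames unknowns and generic parameters.

The group they generate is transitive on each class. Moreover, under the stabilizer of one equation, every other equation has an orbit of size at least a constant times $w$.

Let $h_c(x)$ be the probability that a given equation of class $c$ is a linear combination of the other kept equations. This is increasing in $x$, and

$$\partial n/\partial x_c=-(m_c+o_w(1))\,(1-h_c(x)). \tag{7}$$

Decide which equations to keep by comparing independent uniform variables with the $x_c$. Consider the event defining $h_c$. If some influence exceeds $w^{-1/2}$, its orbit contributes at least a constant times $\sqrt w$ to the total influence. Otherwise the influence theorem applies. In both cases the total is at least a constant times $h_c(1-h_c)\log w$.

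Now raise all probabilities at unit speed, stopping each at 1. By Russo's formula, the total influence is the derivative of $h_c$, except at finitely many times. Fix $\eta>0$ and let $x^+$ be the vector reached at time $\eta$. For large $w$, uniformly in $x$,

$$h_c(x)\ge\eta\quad\Longrightarrow\quad h_c(x^+)\ge1-\eta.$$

If $h_c(x)<\eta$, integrating (7) gives

$$n(x)\le n(x|_{x_c=0})-x_cm_c+O(\eta).$$

Otherwise, raising coordinate $c$ of $x^+$ to 1 changes $n$ by $O(\eta)$. Since $n$ is Lipschitz by (7), this gives

$$n(x)\le n(x|_{x_c=1})+O(\eta).$$

Apply this alternative to each class in turn. We end at the indicator vector of some set $F$, with

$$n(x)\le g_w(F)-\sum_{c\notin F}x_cm_c+O(\eta).$$

Lemma 4 completes the proof. ∎

## Appendix C: Proof of Theorem 1

For any parameters, the equations of $F$ have nullity at least $(\nu(F)-o(1))N^2$. W.h.p. the graph imposes $(\sum_{c\notin F}x_cm_c+o(1))N^2$ other equations. This proves the lower bound in (a), and (b) follows by Lemma 2.

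**Step 1: approximate rank.** Fix $\delta>0$ and take $w$ large in terms of $\delta$. Split the variables into $\lceil1/\delta\rceil$ groups, dividing each type evenly, and expose the edges inside the groups.

A *clique* is a block within one group in which every pair carries all three edges. By (P2), we can choose disjoint cliques greedily until all but $\delta N$ variables are covered. Indeed, while each type has linearly many unused members in a group, we can pick the $w$ members one at a time, keeping linearly many fully joined candidates of each type. The edges between groups are independent of this choice.

From now on, let $A$ be generic on the cliques and the diagonal, and zero elsewhere. Let $\Omega$ be generic on $G$. This is a specialization within $\mathcal L_G$, so upper bounds on the nullity carry over to generic parameters.

Suppose that the row equations between groups are imposed independently with probability $1-p'$. To bound the nullity, temporarily specialize $\Omega$ to the cliques as well. Pairs of cliques in different groups then give independent random block systems. At most $(3\delta+o(1))N^2$ unknowns lie outside these systems. By Lemma 5 and the law of large numbers, w.h.p. the nullity is at most

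$$(\Delta(p',q)+5\delta)N^2. \tag{8}$$

Taking $p'=p$ and $\delta$ arbitrarily small proves (a).

For (c), choose $p'$ with $p<p'<p^*(q)$, and put $\varepsilon=\min(p'-p,\,1-q)$. Choose $\eta$ small in terms of $p,q,\varepsilon$, and then $\delta$ small in terms of these and $\eta$. For a variable $i_0$, let $\mathcal K$ be the solution space of (2)–(3) without the equations $(j,i_0)$, $j\ne i_0$. By Lemma 3, it suffices to show that w.h.p. $\mathcal K=0$ for every $i_0$.

**Step 2: solutions are sparse.** Generate the row equations between groups as the union of two independent rounds, with probabilities $1-p'$ and $\sigma=1-p/p'$. Condition on everything except the second round. By (8), the solution space so far has dimension at most $6\delta N^2$, for every $i_0$.

The space $\mathcal K$ is cut out of this space by at most $6\delta N^2$ row equations. So it belongs to a list of $\exp(O(\delta\log(1/\delta))N^2)$ subspaces that is fixed before the second round.

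Consider a listed subspace on which at least $\eta^2N^2/2$ of the potential row equations between groups fail to vanish. It can equal $\mathcal K$ only if the second round misses all of them outside column $i_0$. This has probability at most $(1-\sigma)^{\eta^2N^2/2-N}$. There are at most $(\delta+o(1))N^2$ positions inside groups. A union bound therefore shows that w.h.p., for every $i_0$, the set

$$H=\{(j,k):(YA)_{jk}\ne0\text{ for some }Y\in\mathcal K\}$$

has at most $\eta^2N^2$ elements. By (2), each $(j,k)\in H$ has $j\ne k$, and either $k\to j$ or $k=i_0$.

Let $Z$ consist of $i_0$ and the variables whose row or column in $H$ has more than $\eta N$ elements. Then $|Z|\le2\eta N+1$.

**Step 3: the rows outside $Z$ vanish.** Put $X=YA$. The pair equations with both ends outside $Z$ form a linear system in the unknowns $X_{jk}$ with $(j,k)\in H$ and $j\notin Z$. We show that it has full column rank. With $H$ held fixed, it suffices to do so at $A=I$, where equation $\{j,l\}$ reads

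$$\sum_kX_{jk}\Omega_{kl}+\sum_kX_{lk}\Omega_{kj}=0.$$

For an edge $k\leftrightarrow l$, the parameter $\Omega_{kl}$ occurs as the coefficient of $X_{jk}$ in equation $\{j,l\}$, and of $X_{jl}$ in equation $\{j,k\}$, as $j$ varies. No two occurrences share an equation or an unknown. To *pivot* on $\Omega_{kl}$ is to delete the equation and the unknown of each occurrence in the current system.

If the system has full column rank after a pivot, it had full column rank before. To see this, extend a nonzero maximal minor by the $d$ deleted rows and columns. The coefficient of $\Omega_{kl}^d$ in the extended minor is, up to sign, the original minor.

Let $\kappa=q(1-q)^2(1-p)^2/3$. While a column of $X$ other than $i_0$ has unknowns left, do the following.

1. Choose such a column $k$ with the most unknowns left.
2. Choose an unsaturated *partner* $l\notin Z$ with $l\leftrightarrow k$, such that pivoting on $\Omega_{kl}$ deletes at least a fraction $\kappa$ of the unknowns left in column $k$. Perform this pivot.

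Here a variable becomes *saturated* once it has, as a partner, deleted more than $\eta N$ unknowns from chosen columns. Since $|H|\le\eta^2N^2$, at most $\eta N$ variables are ever saturated. We claim that the following holds throughout.

> **(∗)** For all $j,j'\notin Z$, possibly equal, and all $k\notin\{j,j'\}$, there are at least $\kappa N$ unsaturated $l\notin Z$ with $l\leftrightarrow k$ such that the equations $\{j,l\}$ and $\{j',l\}$ are still in the system.

To prove this, fix $j\notin Z$. An equation $\{j,l\}$ can be deleted in three ways.

- It is deleted with an unknown in row $j$. This happens at most $\eta N$ times.
- It is deleted with an unknown in row $l$, while $j$ is the partner. This happens at most $\eta N$ times before the pivot that saturates $j$. In that pivot, every such $l$ is a child of a single variable $k_j$, namely the chosen column.
- It is deleted with an unknown in row $l$, while $j$ is the chosen column. The partner's column has no more unknowns left than column $j$. Column $j$ starts with at most $\eta N$ unknowns and shrinks by a factor $1-\kappa$ or better at each such pivot. So this happens at most $\eta N/\kappa$ times.

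By (P1), at least $2\kappa N$ variables $l$ have $l\leftrightarrow k$, have no bidirected edge to $j$ or $j'$, and are children of neither $k_j$ nor $k_{j'}$ (where these are defined). The other deletions, the set $Z$ and the saturated variables exclude only $O(\eta N/\kappa)$ of them. This proves (∗) for small $\eta$.

Averaging (∗) over the unknowns left in column $k$ shows that a partner always exists. So the procedure continues until only column $i_0$ remains.

Write $y_j=X_{ji_0}$, taken as zero if $(j,i_0)\notin H$, and $\omega_j=\Omega_{i_0j}$. The remaining equations are $E_{jl}:=y_j\omega_l+y_l\omega_j=0$. Given $j\notin Z$, two applications of (∗) give $l,l'\leftrightarrow i_0$ such that all three equations among $j,l,l'$ remain. Then

$$0=\omega_{l'}E_{jl}+\omega_lE_{jl'}-\omega_jE_{ll'}=2\omega_l\omega_{l'}y_j,$$

so $y_j=0$. The system thus has full column rank. Every $Y\in\mathcal K$ therefore vanishes on the rows outside $Z$.

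**Step 4: the rows in $Z$ vanish.** Let $u_s=\lim|D(s)|/N$. If $F$ consists of the classes that do not involve type $s$, then $\nu(F)\ge\alpha_su_s$. Since $\Delta(p',q)=0$, it follows that $u_s\le(1-p')+(1-q)$. Hence

$$\max\{0,\ u_s-(1-p)\}\le1-q-\varepsilon.$$

Let $\mathcal S_j$ be the space of row vectors supported on $D_j$ that satisfy the retained row equations of $j$. It does not involve $\Omega$. A clique $I$ outside the group of $j$ contributes $\max\{0,\,|D_j\cap I|-n_I\}$ to its dimension, where $n_I$ is the number of non-parents of $j$ in $I$. Removing column $i_0$ adds at most one in total, and the variables outside these cliques contribute $O(\delta N)$.

The $n_I$ are independent binomial variables with mean $(1-p)w$ and standard deviation at most $\sqrt w$. By Hoeffding's inequality, w.h.p. all $j$ satisfy

$$\dim\mathcal S_j\le(1-q-\varepsilon/2)N.$$

Fix $j\in Z$ and let $\Lambda=\{l\notin Z:l\not\leftrightarrow j\}$, so that $|\Lambda|\ge(1-q-3\eta)N$. By Step 3, row $j$ of any $Y\in\mathcal K$ is a vector $y\in\mathcal S_j$ with $y\,\Omega_{V\Lambda}=0$. We show that this forces $y=0$.

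The row equation $(j,j)$ excludes the $j$th unit vector from $\mathcal S_j$. So $\mathcal S_j$ projects isomorphically onto some set of coordinates $T$ that does not contain $j$.

We can match $T$ into $\Lambda$ along bidirected edges by Hall's theorem. By (P1), each element of $T$ has at least $\kappa N$ neighbors in $\Lambda$. By (P2), each subset of size above $\kappa N$ has $|\Lambda|-o(N)\ge|T|$ neighbors in $\Lambda$. Let $\Lambda'$ be the image of the matching.

We have $\det\Omega_{T\Lambda'}\neq0$. To see this, set to zero the parameters that are not on matched edges. As a partial injection on $V$, the matching splits into disjoint paths and cycles. A path contributes a triangular block with nonzero diagonal. A two-cycle contributes a square. For a longer cycle, the determinant contains the product of its parameters with coefficient $\pm2$.

Let the rows of $S$ be a basis of $\mathcal S_j$, with entries rational in $A$. By the Cauchy–Binet formula,

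$$\det(S\,\Omega_{V\Lambda'})=\sum_{|T'|=|T|}\det S_{\cdot T'}\,\det\Omega_{T'\Lambda'}.$$

Under the substitution $\Omega_{kl}\mapsto t_kt_l\Omega_{kl}$, the terms scale by distinct monomials, so they cannot cancel. The term $T'=T$ is nonzero. Hence $y=0$, and $\mathcal K=0$. ∎

## References

C. Améndola, P. Dettling, M. Drton, F. Onori, and J. Wu. 2020. Structure learning for cyclic linear causal models. In *UAI 2020*.

A. Asiaee, S. Pal, J. O'Quinn, and J. P. Long. 2026. Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.

L. D. Baumert, R. J. McEliece, E. R. Rodemich, and H. Rumsey. 1980. A probabilistic version of Sperner's theorem. *Ars Combinatoria*, 9:91–100.

J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, and N. Linial. 1992. The influence of variables in product spaces. *Israel J. Math.*, 77:55–64.

F. Eberhardt, P. O. Hoyer, and R. Scheines. 2010. Combining experiments to discover linear cyclic models with latent variables. In *AISTATS 2010*.

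R. Foygel, J. Draisma, and M. Drton. 2012. Half-trek criterion for generic identifiability of linear structural equation models. *Ann. Statist.*, 40:1682–1713.

E. Friedgut and G. Kalai. 1996. Every monotone graph property has a sharp threshold. *Proc. Amer. Math. Soc.*, 124:2993–3002.

A. Ghassami, A. Yang, N. Kiyavash, and K. Zhang. 2020. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In *ICML 2020*.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. 2010. Causal discovery for linear cyclic models with latent variables. In *PGM 2010*.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. 2012. Learning linear cyclic causal models with latent variables. *JMLR*, 13:3387–3439.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. 2013. Experiment selection for causal discovery. *JMLR*, 14:3041–3071.

S. Khorasani, A. Najar, S. Salehkaleybar, and N. Kiyavash. 2026. Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618.

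S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke. 2017. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inform. Theory*, 63:4298–4316.

G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. 2008. Discovering cyclic causal models by independent components analysis. In *UAI 2008*.

E. Mokhtarian, S. Salehkaleybar, A. Ghassami, and N. Kiyavash. 2023. A unified experiment design approach for cyclic and acyclic causal models. *JMLR*, 24.

N. Pfister and J. Peters. 2022. Identifiability of sparse causal effects using instrumental variables. In *UAI 2022*.

T. J. Rothenberg. 1971. Identification in parametric models. *Econometrica*, 39:577–591.

E. Sharifian, S. Salehkaleybar, and N. Kiyavash. 2025. Near-optimal experiment design in linear non-Gaussian cyclic models. arXiv:2509.21423.

H. Xu and C. Zhang. 2025. Design of experiment for discovering directed mixed graph. arXiv:2509.01887.
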